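\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{maintheorem}{Main Theorem}

\newcommand{\EFOR}{\mathrm{EF1}_{g}^{c}}
\newcommand{\EQOR}{\mathrm{EQ1}_{g}^{c}}
\newcommand{\EFOP}{\mathrm{EF1P}_{g}^{c}}
\newcommand{\EQOP}{\mathrm{EQ1P}_{g}^{c}}

\title{Approximately Envy-free and Equitable Allocations of a Path\\ for Non-negative or Non-positive Valuations:\\ A Proof without Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider indivisible items placed on a path, and agents whose valuations vanish on the empty bundle and are either all non-negative or all non-positive, but need not be monotone. Bil\`o, Loebl and Vinci proved that there is always an allocation into connected bundles that is \emph{envy-free up to one good and one chore}, and one that is \emph{equitable up to one good and one chore}, the latter being computable in polynomial time. Their proof cuts each item into thirds, rounds fractional partitions through a nine-case procedure, and uses Sperner's Lemma together with three generalizations of it. We give a short proof of the same theorem that involves only integral partitions and the classical Sperner's Lemma. We color the barycentric subdivision of Kuhn's triangulation, so that a fully-colored simplex is a chain of nested sets of partitions. The one partition lying in all these sets is already fair, and nothing has to be rounded.
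\end{abstract}

\section{Introduction}

\emph{Fair division} asks how to share resources among agents with different preferences. An allocation is \emph{envy-free} if nobody prefers another agent's bundle to her own, and \emph{equitable} if all agents obtain the same value. With indivisible items neither goal is always attainable, so one allows an item to be ignored in each comparison. This leads to \emph{envy-freeness up to one item} (EF1) \cite{LMMS04,B11} and to its equitable counterpart (EQ1). If the items lie on a path, it is natural to ask in addition that bundles be connected and that only their endpoints be ignored.

For a divisible cake, a connected envy-free division exists under mild assumptions \cite{S80}, and the Simmons--Su proof via Sperner's Lemma is short \cite{Su99}. Its discrete analogues have required much more work. A fully-colored simplex yields $n$ nearby partitions, one for each agent, and with indivisible items there is no limit in which they coincide. The established remedy is to let knives cut through items, to evaluate the resulting pieces by \emph{virtual valuations}, and to merge the $n$ partitions by a tailored \emph{rounding procedure}. In this way, Bil\`o et al.\ \cite{BCF22} obtained connected EF1 allocations for up to four agents with non-decreasing valuations, and Igarashi \cite{I23} for any number of such agents. Bil\`o, Loebl and Vinci \cite{BLV26} then replaced monotonicity by a sign condition, allowing one endpoint to be ignored in each of the two bundles being compared. The resulting notions are denoted by $\EFOP$ and $\EQOP$ (see Section~\ref{sec:path}).

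\paragraph{Our Contribution.}
We give a new proof of the main result of \cite{BLV26}.

\begin{maintheorem}[Bil\`o, Loebl and Vinci]
Let $m$ items be arranged on a path, and let $n$ agents have valuations that vanish on the empty bundle and are either all non-negative or all non-positive. Then:
\begin{itemize}
\item[(a)] a connected $\EFOP$ allocation exists;
\item[(b)] for every prescribed left-to-right order of the agents, a connected $\EQOP$ allocation respecting this order exists, and it can be found in time $O(n^2m^4)$ given a constant-time value oracle.
\end{itemize}
\end{maintheorem}

Existence is proved in Theorems~\ref{thm:nonneg} and~\ref{thm:nonpos}, and the running time in Theorem~\ref{thm:alg}. The proof rests on two observations.

First, if every knife moves to the right by at most one item, then each bundle loses at most its first item and gains at most a new last item. The old and the new bundle therefore become equal after an endpoint is deleted from each. This lets an agent choose a position that is acceptable to her in \emph{all} the partitions of a simplex of Kuhn's triangulation at once.

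Second, we color these simplices instead of their vertices, with agent $i$ in charge of the simplices having $i$ vertices. Sperner's Lemma then returns $n$ \emph{nested} simplices at which the agents choose different positions. The smallest of them is a single partition, and it is acceptable to everyone. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Proof in \cite{BLV26}} & \textbf{This proof}\\
\hline
Knife positions & multiples of $1/3$ & integers\\
Colored objects & vertices of Kuhn's triangulation & simplices of Kuhn's triangulation\\
Virtual valuation & three cases, one of them a median & one maximum\\
Rounding & nine cases, four with sub-cases & none\\
Topological tools & Sperner's Lemma, Bapat's lemma \cite{Bapat89}, & Sperner's Lemma\\
 & two multi-coloring variants & \\
\hline
\end{tabular}
\caption{Ingredients of the existence proofs.}\label{tab}
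\end{table}

Several ingredients are borrowed. Assigning owners through a barycentric subdivision is part of the Simmons--Su method \cite{Su99}. Kuhn's triangulation of knife positions is used in \cite{DQS12,BCF22,I23,BLV26}, and the last three works all rely on virtual values bounded as in our inequality~\eqref{eq:sandwich}. Sperner's Lemma is applied to equitable cake division in \cite{BSV25}. The cyclic shift of colors in Section~\ref{sec:nonpos} is a known device from rent division (see, e.g., \cite{FHM19}). The algorithm is that of \cite{BLV26}, and we include its proof for completeness. What is new, to our knowledge, is to define virtual values on whole simplices of integral partitions and to use the nesting of these simplices in place of rounding. We do not revisit the separate results of \cite{BLV26} on objective valuations.

\paragraph{Further Related Work.}
For non-decreasing valuations, connected EQ1 allocations were obtained by Misra et al.\ \cite{MSVV21}. For non-increasing valuations, Sun and Li \cite{SL26} independently proved that connected EF1 allocations exist, using half-integral knives and their own rounding algorithm. Barman and Verma \cite{BV25} treat non-negative valuations through cake cutting, with guarantees up to three items. Dupr\'e la Tour and Igarashi \cite{DI26} remove the sign condition when $n$ is a prime power or the valuations are identical; as reported in the revised version of \cite{BLV26}, they do so with the rounding procedure of \cite{BLV26} and a generalization of its virtual valuations. Cookson et al.\ \cite{CRDS26} obtain balanced, not necessarily connected, allocations in the same two regimes by means of equivariant topology. They compare bundles that differ by a single exchange, an idea related to our Lemma~\ref{lem:trim}. On the computational side, finding a connected EF1 allocation is PPAD-complete even for additive goods \cite{KRS26}.

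\section{Model and Definitions}

We write $[k]=\{1,\dots,k\}$. The set of agents is $[n]$ and the set of items is $[m]$. We assume $n\ge 2$ and $m\ge 1$, as the other cases are trivial. Agent $i$ has a \emph{valuation} $v_i:2^{[m]}\to\mathbb{R}$ with $v_i(\emptyset)=0$. An \emph{allocation} $(A_1,\dots,A_n)$ partitions $[m]$ into possibly empty \emph{bundles}, with $A_i$ going to agent $i$.

\paragraph{Envy-freeness and Equitability.}
An allocation is \emph{envy-free up to one good and one chore} ($\EFOR$) if, for all $i,j$, one can delete at most one item from $A_i$ and at most one from $A_j$ so that the remaining bundles satisfy $v_i(A_i')\ge v_i(A_j')$. It is \emph{equitable up to one good and one chore} ($\EQOR$) if the same holds with the inequality $v_i(A_i')\ge v_j(A_j')$. Allowing only one deletion in total gives EF1 and EQ1, respectively.

\paragraph{Classes of Valuations.}
A valuation $v$ is \emph{non-negative} (resp., \emph{non-positive}) if $v(S)\ge0$ (resp., $v(S)\le 0$) for every bundle $S$. It is \emph{non-decreasing} (resp., \emph{non-increasing}) if $S\subseteq S'$ implies $v(S)\le v(S')$ (resp., $v(S)\ge v(S')$). In running times, evaluating a bundle and comparing two values take constant time.

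\section{Non-negative Valuations}\label{sec:nonneg}

The sign of the valuations is used only in Theorem~\ref{thm:nonneg}. Everything else in this section will serve unchanged for non-positive valuations.

\subsection{Fairness under Path Constraints}\label{sec:path}

The items lie on the path $(1,\dots,m)$. A bundle is \emph{connected} if it is empty or consists of consecutive items, and an allocation is connected if all its bundles are. A \emph{trim} of a connected bundle $S$ is $S$ itself, $S$ without its first item, or $S$ without its last item; the only trim of $\emptyset$ is $\emptyset$. For a valuation $v$, let $v^+(S)$ and $v^-(S)$ be the largest and the smallest value of a trim of $S$. A connected allocation is
\begin{itemize}
\item $\EFOP$ if $v_i^+(A_i)\ge v_i^-(A_j)$ for all $i,j\in[n]$;
\item $\EQOP$ if $v_i^+(A_i)\ge v_j^-(A_j)$ for all $i,j\in[n]$.
\end{itemize}
These are the notions of \cite{BLV26}: they are $\EFOR$ and $\EQOR$ with deletions restricted to endpoints. Since any set of items can be arranged on a path, the Main Theorem also gives $\EFOR$ and $\EQOR$ allocations when there is no connectivity constraint.

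\paragraph{Sperner's Lemma.}
This is the only fixed-point result that we need.

\begin{theorem}[Sperner's Lemma \cite{Sperner28}]
Let $\Delta$ be an $(n-1)$-simplex with facets $F_1,\dots,F_n$. Color each vertex of a triangulation of $\Delta$ with an element of $[n]$ so that, for every $j$, no vertex lying on $F_j$ has color $j$. Then some $(n-1)$-simplex of the triangulation is \emph{fully-colored}, that is, its $n$ vertices have distinct colors.
\end{theorem}

\subsection{$\EFOP$ and $\EQOP$ Allocations}

\paragraph{Triangulation.}
The positions of $n-1$ knives form the $(n-1)$-simplex
\[
\Delta=\{x\in\mathbb{R}^{n-1}: 0\le x_1\le\dots\le x_{n-1}\le m\}.
\]
With the convention $x_0=0$ and $x_n=m$, its facets are $F_j=\{x\in\Delta:x_{j-1}=x_j\}$ for $j\in[n]$. An integral point $x\in\Delta$ partitions the path into the connected bundles
\[
B_j(x)=\{t\in[m]: x_{j-1}<t\le x_j\},\qquad j\in[n].
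\]
We call $j$ the \emph{position} of the bundle $B_j(x)$.

The hyperplanes on which some $x_j$ or some difference $x_j-x_k$ is an integer cut $\mathbb{R}^{n-1}$ into simplices, which form \emph{Kuhn's triangulation} \cite{Kuhn60}. The vertices of a maximal simplex are obtained from an integral point by increasing its coordinates by $1$, one at a time and each exactly once. The facets of $\Delta$ lie on these hyperplanes, so the simplices contained in $\Delta$ form a triangulation $T$ of $\Delta$. We include in $T$ the non-empty simplices of all dimensions, and identify each of them with its set of vertices.

\begin{lemma}\label{lem:trim}
If $x,y\in\sigma$ for some $\sigma\in T$, then for every $j\in[n]$ the bundle $B_j(x)\cap B_j(y)$ is a trim of both $B_j(x)$ and $B_j(y)$.
\end{lemma}

\begin{proof}
After possibly exchanging $x$ and $y$, we have $x_k\le y_k\le x_k+1$ for all $k\in\{0,\dots,n\}$. An item $t\in B_j(x)\setminus B_j(y)$ satisfies $x_{j-1}<t\le y_{j-1}$, so it is $x_{j-1}+1$, the first item of $B_j(x)$. An item $t\in B_j(y)\setminus B_j(x)$ satisfies $x_j<t\le y_j$, so it is $y_j$, the last item of $B_j(y)$.
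\end{proof}

We will apply Sperner's Lemma to the \emph{barycentric subdivision} $T'$ of $T$. Recall that $T'$ is a triangulation of $\Delta$ whose vertices are the barycenters $b_\sigma$ of the simplices $\sigma\in T$. Its $(n-1)$-simplices are the sets $\{b_{\sigma_1},\dots,b_{\sigma_n}\}$ given by the \emph{chains}
\[
\sigma_1\subset\sigma_2\subset\dots\subset\sigma_n,\qquad \sigma_i\in T,\quad |\sigma_i|=i .
\]
Call a position $j$ \emph{void} at $\sigma$ if $B_j(x)=\emptyset$ for all $x\in\sigma$. Since $x_j-x_{j-1}=|B_j(x)|\geq 0$, the barycenter $b_\sigma$ lies on $F_j$ exactly when $j$ is void at $\sigma$. Thus, a coloring of $T'$ satisfies the hypothesis of Sperner's Lemma as soon as the color of each $b_\sigma$ is not void at $\sigma$. As $m\ge1$, every $\sigma$ has a non-void position.

\paragraph{Virtual Valuations.}
To handle both fairness notions together, let $w_{ij}$ be the valuation with which agent $i$ assesses a bundle in position $j$. We set
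\[
w_{ij}=v_i\quad\text{for envy-freeness},\qquad\qquad w_{ij}=v_j\quad\text{for equitability}.
\]
A simplex $\sigma\in T$ is assessed by agent $i=|\sigma|$, who gives position $j$ the \emph{virtual value}
\[
u_j(\sigma)=\max_{x\in\sigma}\ w_{ij}^-(B_j(x)).
\]
A position that maximizes $u_j(\sigma)$ is a \emph{favorite} at $\sigma$. Note that void positions have virtual value $0$.

For all $x,y\in\sigma$, Lemma~\ref{lem:trim} gives $w_{ij}^-(B_j(x))\le w_{ij}(B_j(x)\cap B_j(y))\le w_{ij}^+(B_j(y))$. Taking the maximum over $x$ proves the second of the following inequalities, and the first holds by definition:
\begin{equation}\label{eq:sandwich}
w_{ij}^-(B_j(y))\ \le\ u_j(\sigma)\ \le\ w_{ij}^+(B_j(y))\qquad\text{for all $y\in\sigma$ and $j\in[n]$, where $i=|\sigma|$.}
\end{equation}

\paragraph{From a Chain to the Allocation.}

\begin{lemma}\label{lem:chain}
Let $\{y\}=\sigma_1\subset\dots\subset\sigma_n$ be a chain, and let $\tau$ be a permutation of $[n]$ such that $\tau(i)$ is a favorite at $\sigma_i$ for every $i$. If $w_{ij}=v_i$, then the allocation $A_i=B_{\tau(i)}(y)$ is $\EFOP$. If $w_{ij}=v_j$, then the allocation $A_j=B_j(y)$ is $\EQOP$.
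\end{lemma}

\begin{proof}
The point $y$ belongs to every $\sigma_i$. Hence, by \eqref{eq:sandwich}, for all $i,k\in[n]$,
\[
w_{i,\tau(i)}^+(B_{\tau(i)}(y))\ \ge\ u_{\tau(i)}(\sigma_i)\ \ge\ u_k(\sigma_i)\ \ge\ w_{ik}^-(B_k(y)).
\]
If $w_{ij}=v_i$, the choice $k=\tau(j)$ gives $v_i^+(A_i)\ge v_i^-(A_j)$. If $w_{ij}=v_j$, the inequality reads $v_{\tau(i)}^+(A_{\tau(i)})\ge v_k^-(A_k)$, and $\tau(i)$ ranges over all agents.
\end{proof}

Say that a connected allocation is \emph{well-ordered} if $A_j=B_j(y)$ for some integral $y\in\Delta$ and all $j$. Since the agents can be renumbered, it suffices to prove part (b) of the Main Theorem for well-ordered allocations.

\begin{theorem}\label{thm:nonneg}
If all valuations are non-negative, then there exist an $\EFOP$ allocation and a well-ordered $\EQOP$ allocation.
\end{theorem}

\begin{proof}
Fix either choice of the $w_{ij}$. All virtual values are non-negative, and void positions have value $0$. So every $\sigma\in T$ has a favorite $f(\sigma)$ that is not void. Give $b_\sigma$ the color $f(\sigma)$. By Sperner's Lemma, there is a chain $\sigma_1\subset\dots\subset\sigma_n$ such that $f(\sigma_1),\dots,f(\sigma_n)$ are distinct. Now apply Lemma~\ref{lem:chain} with $\tau(i)=f(\sigma_i)$.
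\end{proof}

\paragraph{Efficient Computation.}
The following dynamic program is due to \cite{BLV26}.

\begin{theorem}\label{thm:alg}
Whenever a well-ordered $\EQOP$ allocation exists, one can be found in time $O(n^2m^4)$.
\end{theorem}

\begin{proof}
Let $C$ be the set of the $O(nm^2)$ values $v_j(S)$, with $j\in[n]$ and $S$ connected. A connected allocation is $\EQOP$ if and only if some $c\in C$ satisfies $v_j^-(A_j)\le c\le v_j^+(A_j)$ for all $j$. Indeed, this condition is clearly sufficient, and for necessity one takes $c=\max_j v_j^-(A_j)$.

For each $c\in C$, consider the digraph on the pairs $(j,t)$ with $0\le j\le n$ and $0\le t\le m$. It has an arc from $(j-1,s)$ to $(j,t)$ whenever $s\le t$ and the bundle $S=\{s+1,\dots,t\}$, which is empty if $s=t$, satisfies $v_j^-(S)\le c\le v_j^+(S)$. The paths from $(0,0)$ to $(n,m)$ correspond exactly to the well-ordered allocations that meet the condition for $c$. Each of the $O(nm^2)$ digraphs can be built and searched in time $O(nm^2)$.
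\end{proof}

\section{Non-positive Valuations}\label{sec:nonpos}

An empty bundle is now the best one, so an agent may have only void favorites. It is enough to shift the colors by one. Below, positions are read cyclically, so that position $n+1$ is position $1$.

\begin{theorem}\label{thm:nonpos}
If all valuations are non-positive, then there exist an $\EFOP$ allocation and a well-ordered $\EQOP$ allocation.
\end{theorem}

\begin{proof}
Fix either choice of the $w_{ij}$. We claim that every $\sigma\in T$ has a favorite $f(\sigma)$ such that position $f(\sigma)+1$ is not void. If no position is void, any favorite will do. Otherwise, both void and non-void positions occur, so in the cyclic order some void position is followed by a non-void one. This void position is a favorite, because its virtual value is $0$ and all virtual values are non-positive.

Give $b_\sigma$ the color $f(\sigma)+1$. By Sperner's Lemma, there is a chain $\sigma_1\subset\dots\subset\sigma_n$ with distinct colors, and so $f(\sigma_1),\dots,f(\sigma_n)$ are distinct too. Now apply Lemma~\ref{lem:chain} with $\tau(i)=f(\sigma_i)$.
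\end{proof}

Theorems~\ref{thm:nonneg}, \ref{thm:alg} and~\ref{thm:nonpos} together prove the Main Theorem. They also contain the known existence results for monotone valuations \cite{I23,MSVV21,BLV26,SL26}.

\begin{corollary}
If the valuations are all non-decreasing or all non-increasing, then there exist a connected EF1 allocation and a connected EQ1 allocation in which only endpoints need to be deleted. The latter can be found in time $O(n^2m^4)$.
\end{corollary}

\begin{proof}
A non-decreasing valuation is non-negative and satisfies $v^+=v$ on connected bundles. A non-increasing one is non-positive and satisfies $v^-=v$. In either case the Main Theorem applies, and one of the two deletions is unnecessary.
\end{proof}

\section{Conclusions}

For non-negative or non-positive valuations, connected $\EFOP$ and $\EQOP$ allocations can be read directly from a fully-colored simplex, provided that the colors are placed on the simplices of Kuhn's triangulation. The two deletions arise in a single place, Lemma~\ref{lem:trim}. They cannot in general be reduced to one under path constraints: the revised version of \cite{BLV26} gives a computer-assisted counterexample with four agents.

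The sign condition serves only to meet the boundary hypothesis of Sperner's Lemma, while Lemmas~\ref{lem:trim} and~\ref{lem:chain} hold for arbitrary valuations. They may therefore be useful for the question, open according to \cite{CRDS26}, of whether $\EFOR$ allocations exist for arbitrary valuations and any number of agents.

\begin{thebibliography}{99}\small

\bibitem{Bapat89}
R.~B. Bapat. A constructive proof of a permutation-based generalization of Sperner's lemma. \emph{Mathematical Programming}, 44:113--120, 1989.

\bibitem{BV25}
S.~Barman and P.~Verma. Fair division beyond monotone valuations with applications to equitable graph partitioning. arXiv:2501.14609, 2025.

\bibitem{BSV25}
U.~Bhaskar, A.~R. Sricharan, and R.~Vaish. Connected equitable cake division via Sperner's lemma. \emph{Information Processing Letters}, 2025.

\bibitem{BCF22}
V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games and Economic Behavior}, 131:197--221, 2022.

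\bibitem{BLV26}
V.~Bil\`o, M.~Loebl, and C.~Vinci. Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. In \emph{Proceedings of AAAI}, 2026. Full and revised versions: arXiv:2503.05695.

\bibitem{B11}
E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem{CRDS26}
B.~Cookson, J.~de~Raaij, M.~Dupr\'e la Tour, and N.~Shah. Balanced fair division. arXiv:2612.29275, 2026.

\bibitem{DQS12}
X.~Deng, Q.~Qi, and A.~Saberi. Algorithmic solutions for envy-free cake cutting. \emph{Operations Research}, 60(6):1461--1476, 2012.

\bibitem{DI26}
M.~Dupr\'e la Tour and A.~Igarashi. From cake-cutting and necklace-splitting to fair division of indivisible items. Preprint, 2026. Cited here as described in \cite{BLV26,CRDS26}.

\bibitem{FHM19}
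F.~Frick, K.~Houston-Edwards, and F.~Meunier. Achieving rental harmony with a secretive roommate. \emph{American Mathematical Monthly}, 126(1):18--32, 2019.

\bibitem{I23}
A.~Igarashi. How to cut a discrete cake fairly. In \emph{Proceedings of AAAI}, 2023. arXiv:2209.01348.

\bibitem{KRS26}
Y.~Kawase, B.~Roy, and M.~A. Sanpui. PPAD-completeness of contiguous envy-free cake cutting with additive valuations. arXiv:2610.19690, 2026.

\bibitem{Kuhn60}
H.~W. Kuhn. Some combinatorial lemmas in topology. \emph{IBM Journal of Research and Development}, 4(5):518--524, 1960.

\bibitem{LMMS04}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{Proceedings of ACM EC}, pages 125--131, 2004.

\bibitem{MSVV21}
N.~Misra, C.~Sonar, P.~R. Vaidyanathan, and R.~Vaish. Equitable division of a path. arXiv:2101.09794, 2021.

\bibitem{Sperner28}
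E.~Sperner. Neuer Beweis f\"ur die Invarianz der Dimensionszahl und des Gebietes. \emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, 6:265--272, 1928.

\bibitem{S80}
W.~Stromquist. How to cut a cake fairly. \emph{American Mathematical Monthly}, 87(8):640--644, 1980.

\bibitem{Su99}
F.~E. Su. Rental harmony: Sperner's lemma in fair division. \emph{American Mathematical Monthly}, 106(10):930--942, 1999.

\bibitem{SL26}
A.~Sun and B.~Li. Connected EF1 allocations exist in discrete chore cutting. In \emph{Proceedings of IJCAI-ECAI}, 2026. arXiv:2609.32545.

\end{thebibliography}

\end{document}
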